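# Aggregation makes Knockoffs stable: tight False Discovery Proportion bounds for arbitrary statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs are often run many times on the same data and aggregated to obtain a reproducible selection. Aggregation destroys the sign symmetry used to estimate the False Discovery Proportion (FDP) of a single run. We show that it creates another structure that serves the same purpose. For standard Gaussian Knockoffs with a well-conditioned covariance, and for a class of local non-Gaussian samplers, the average over draws of any bounded Knockoff statistic has bounded total influence in the null variables. The bound does not depend on the dimension, the sample size, the response or the learner. It follows that the realized number of false discoveries can be estimated by redrawing one variable at a time. We obtain finite-sample post hoc FDP bounds for aggregated Knockoffs, with two-sided error estimates and no multiplicative loss. In an explicit model these bounds give power tending to one, while every single-run Knockoff filter has power tending to zero.

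## 1 Introduction

Conditional variable selection asks which variables carry information about an outcome once all the others are known. Model-X Knockoffs [1, 4] answer this question without a model for the outcome, and with any measure of variable importance. Their guarantee rests on one fact: the signs of the null statistics are independent fair coins.

The output depends on the random Knockoff draw, so it is natural to aggregate several draws. One then wants to know how many of the selected variables are false, on the data set at hand. Blain, Thirion, Grisel and Neuvial [2] posed this problem for an arbitrary aggregation scheme. Their method, KOPI, calibrates *after* aggregating, and their experiments show substantial power gains.

This requires the joint null distribution of the aggregated statistics. KOPI simulates it as if the $D$ runs were independent. However, the runs share the data. For example, take one observation of independent Gaussian variables, with independent copies as Knockoffs and $W_j=x_j-\tilde x_j$. A null variable then wins all $D$ runs with probability $1/(D+1)$, whereas the simulation gives $2^{-D}$. The single-run argument of [2] therefore does not carry over to its Theorem 3. In general, the null distribution depends on the learner and on the unknown response.

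We show that calibration after aggregation is nevertheless possible. The contributions are as follows.

- **Stability.** Averaging over Knockoff draws makes any Knockoff statistic insensitive to almost every null variable (Theorem 1).
- **FDP control.** The number of false discoveries concentrates around its conditional resampling estimate. This holds for averaged scores at all thresholds at once, up to a small shift of the threshold (Theorem 2). With separate draws for each variable, it holds with no shift for any aggregation scheme applied to rounded $\pi$ statistics (Theorem 3).
- **Power.** The resulting procedure can recover almost all signals when no single-run Knockoff filter recovers a positive fraction (Theorem 4).

The only assumption concerns the law of the variables and their Knockoffs, which is known in the Model-X setting. After a refresher, Section 4 proves the main results and Section 5 gives two examples. The remaining proofs are in the appendix.

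## 2 Related work

For a single run, $k$-FWER control and simultaneous FDP bounds follow from the coin-flip property [6, 7, 9]. We use the Joint Error Rate framework of [3] to pass from a family of sets to all sets.

For aggregated runs, [14] introduced the $\pi$ statistics and their quantile aggregation. The bounds of [19] on selection frequencies use Markov-type inequalities and lose a multiplicative factor. Averaged e-values control the False Discovery Rate (FDR) [18], and their power can be raised by conditional calibration [5, 8]. The method of [21] has asymptotic FDR control without power loss, assuming that the statistics almost never rank a null above a signal. The stable FDR of [17] is an expected error for fractional selections. These results do not estimate the realized FDP of an aggregated selection.

Redrawing one variable given the others is the conditional randomization test of [4]. It is used in [12] to estimate the FDR of a general selection procedure with non-negative bias, and our estimator is of the same kind. The new point is that, for aggregated Knockoffs, it tracks the *realized* number of false discoveries. This is false for general procedures (Section 5.2).

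Theorem 1 is close in spirit to the assumption-free stability of bagging [20]. There, stability comes from omitting observations at random. Here the perturbed objects are dependent variables, and every run sees all of them. Our proofs borrow the noise operator from Boolean analysis [15], the discrete Skorokhod isometry [16], conditional independence Knockoffs [11], and the solution of the Kadison–Singer problem [13].

## 3 Refresher on Knockoffs

**Notation.** We write $[p]=\{1,\dots,p\}$. The columns of $\mathbf X$ inside and outside $A$ are $\mathbf X_A$ and $\mathbf X_{-A}$. Norms and inner products of random variables are those of $L^2$, and $\preceq$ is the order on self-adjoint operators.

**Problem setup.** The data $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y$ consist of $n$ i.i.d. copies of $(\mathbf x,y)$. The law of $\mathbf x$ is known, and that of $y$ given $\mathbf x$ is arbitrary. We set
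$$\mathcal H_0=\{j: y\perp x_j\mid \mathbf x_{-j}\},\qquad p_0=|\mathcal H_0|,\qquad \mathrm{FDP}(S)=\frac{|S\cap\mathcal H_0|}{|S|\vee1}.$$
Let $\mathbf X^{(j)}$ be $\mathbf X$ with column $j$ redrawn from its law given $\mathbf X_{-j}$. For null $j$, the matrices $\mathbf X$ and $\mathbf X^{(j)}$ are i.i.d. given $(\mathbf X_{-j},\mathbf y)$.

**Knockoffs.** A *sampler* draws $\tilde{\mathbf x}$ given $\mathbf x$, so that the law of $(\mathbf x,\tilde{\mathbf x})$ is unchanged by swapping any $x_k$ with $\tilde x_k$. It is applied independently to each row, without using $\mathbf y$. Let $\sigma_k$ be the operator that swaps columns $\mathbf X_k$ and $\tilde{\mathbf X}_k$ in a function of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$. A *Knockoff statistic* $\mathbf W$ satisfies $\sigma_jW_j=-W_j$ and $\sigma_kW_j=W_j$ for $k\ne j$. It may also use an independent random seed, drawn afresh in each run, which we leave implicit.

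Swapping null variables preserves the law of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$ [4, Lemma 3.2]. The operators $\sigma_k$, $k\in\mathcal H_0$, are thus commuting unitary involutions. Given $|\mathbf W|$ and the non-null signs, the signs of the nonzero null $W_j$ are independent and fair.

**Aggregation schemes.** Order the variables by decreasing $|W_j|$, breaking ties by index. Let $Z_j$ be the number of negative statistics preceding $j$. As in [2, 14], up to this treatment of ties, $\pi_j=(1+Z_j)/p$ if $W_j>0$, and $\pi_j=1$ otherwise.

A *score* is a function $\varphi_j(\mathbf X,\tilde{\mathbf X},\mathbf y)\in[0,1]$. Its average over $D$ draws, and the limit of this average, are
$$T_j=\frac1D\sum_{d=1}^D\varphi_j(\mathbf X,\tilde{\mathbf X}^d,\mathbf y),\qquad m_j(\mathbf X,\mathbf y)=\mathbb E[\varphi_j\mid\mathbf X,\mathbf y].$$

**Definition 1 (Size).** Let $\varphi\in L^2(\mathbf X,\tilde{\mathbf X},\mathbf y)$. If $\sigma_k\varphi=\varphi$ for all $k$ except at most one, set $\nu(\varphi)=\|\varphi\|^2$. Otherwise set
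$$\nu(\varphi)=\log(ep)\Big(\|\varphi\|^2+\frac14\sum_{k\in\mathcal H_0}\|\varphi-\sigma_k\varphi\|^2\Big).$$
A family of scores has *size* $v$ if $\sum_{j\in\mathcal H_0}\nu(\varphi_j)\le v$.

Any scores of the form $\varphi_j(W_j,|\mathbf W|)$ have size $p$. If at most $k_0$ of them are nonzero in each run, they have size $k_0$. Scores built from $\pi$ statistics also have a known size.

**Lemma 1.** *Let $\psi:\{0,\dots,p-1\}\to[0,1]$ be non-increasing. For every Knockoff statistic, the scores $\varphi_j=1_{\{W_j>0\}}\psi(Z_j)$ satisfy $\sum_{j\in\mathcal H_0}\|\varphi_j\|^2\le\sum_z\psi(z)^2$, and they have size $2\log(ep)\sum_z\psi(z)^2$.*

The choice $\psi(z)=1_{\{z<k_0\}}$ gives the selection frequencies of [19], and the quantile aggregation of [14] at cutoff $k_0/p$. Its size is $2k_0\log(ep)$. Arithmetic, geometric and harmonic means of the $\pi_j$ are also monotone functions of averages of this form.

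## 4 Main contribution: stability and FDP control

### 4.1 Regular samplers

Let $H=L^2(\mathbf X,\mathbf y)$. For null $k$, define the orthogonal projection $\Pi_kg=g-\mathbb E[g\mid\mathbf X_{-k},\mathbf y]$ on $H$. It measures the influence of variable $k$:
$$\|\Pi_kg\|^2=\tfrac12\,\mathbb E\big(g(\mathbf X,\mathbf y)-g(\mathbf X^{(k)},\mathbf y)\big)^2.\tag{1}$$
Let $\mathbf X^A$ be $\mathbf X$ with the columns in $A$ replaced by their Knockoffs. For $A\subset\mathcal H_0$, set
$$G_A=\sum_{k\in A}\Pi_k,\qquad K_Ag=\mathbb E[g(\mathbf X^A,\mathbf y)\mid\mathbf X,\mathbf y].$$
The operator $K_A$ is the compression to $H$ of $\prod_{k\in A}\sigma_k$, so it is self-adjoint.

**Definition 2 (Regular sampler).** Let $c\in(0,1]$. A sampler is *$(r,c)$-regular* if $[p]$ has a partition into at most $r$ blocks such that each block $\Lambda$ satisfies two conditions.

- **(R1)** There is an auxiliary Knockoff sampler $\hat{\mathbf x}$ such that, for each $k\in\Lambda$, the law of $\hat x_k$ given $\mathbf x$ is the law of $x_k$ given $\mathbf x_{-k}$.
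- **(R2)** For every response and every $A\subset\Lambda\cap\mathcal H_0$, we have $K_A\preceq(I+cG_A)^{-1}$.

The partition and the auxiliary sampler appear only in the proofs. The next two propositions give $r$ and $c$ explicitly.

Suppose that $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$, and let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. For $\mathbf S=\operatorname{diag}(s_k)$ with $0\preceq\mathbf S\preceq2\boldsymbol\Sigma$, the Gaussian sampler of [4] is
$$\tilde{\mathbf x}\mid\mathbf x\sim\mathcal N(\mathbf x-\mathbf S\boldsymbol\Omega\mathbf x,\;2\mathbf S-\mathbf S\boldsymbol\Omega\mathbf S).\tag{2}$$
Let $\mathbf R$ be $\boldsymbol\Omega$ rescaled to have unit diagonal, and let $\lambda$ be the largest eigenvalue of $\mathbf R$.

**Proposition 1 (Gaussian samplers).** *Suppose that $a\le s_k\Omega_{kk}\le2-\gamma$ for all $k$, where $a,\gamma\in(0,1]$. Then the sampler (2) is $(r,c)$-regular with*
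$$r=\lceil81\lambda/\gamma^2\rceil,\qquad c=a\gamma/4.$$
*In particular, let $\boldsymbol\Sigma$ be a correlation matrix with spectrum in $[1/\kappa,\kappa]$. The equicorrelated choice $s_k=1\wedge2\lambda_{\min}(\boldsymbol\Sigma)$ is regular with constants depending only on $\kappa$.*

No sparsity of $\boldsymbol\Sigma$ or $\boldsymbol\Omega$ is required.

**Proposition 2 (Local samplers).** *Suppose that $[p]$ has a partition into $r$ blocks such that, for each block $\Lambda$, the pairs $(x_k,\tilde x_k)_{k\in\Lambda}$ are independent given $\mathbf x_{-\Lambda}$. Suppose also that, for every $k$, the maximal correlation of $x_k$ and $\tilde x_k$ given $\mathbf x_{-k}$ is almost surely at most $\rho<1$. Then the sampler is $(r,1-\rho)$-regular.*

Independent variables with any marginals, with independent copies as Knockoffs, have $r=c=1$. The first hypothesis also holds with bounded $r$ for a Markov random field of bounded degree, if $\tilde x_k$ depends only on variables and independent seeds within a bounded distance of $k$. One takes blocks of mutually distant vertices.

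### 4.2 Stability of aggregated statistics

**Theorem 1 (Aggregation implies stability).** *Let the sampler be $(r,c)$-regular. Let $\varphi\in L^2(\mathbf X,\tilde{\mathbf X},\mathbf y)$ and $m=\mathbb E[\varphi\mid\mathbf X,\mathbf y]$. For every block $\Lambda$,*
$$\sum_{k\in\Lambda\cap\mathcal H_0}\|\Pi_km\|^2\le\frac{32}{c}\,\nu(\varphi).$$
*Consequently,*
$$\sum_{k\in\mathcal H_0}\mathbb E\big(m(\mathbf X,\mathbf y)-m(\mathbf X^{(k)},\mathbf y)\big)^2\le\frac{64r}{c}\,\nu(\varphi).$$

For a general bounded function of the data, the last sum can be of order $p$. For the average of a bounded function of $W_j$ it is $O(1)$, however erratic the learner is.

The proof averages (R2) over a random set $A$. The projections $\Pi_k$ need not commute, and the following lemma handles this at no cost in the dimension.

**Lemma 2.** *Let $(\Pi_k)_{k\in\Lambda}$ be finitely many orthogonal projections on a Hilbert space, and let $c\in(0,1]$. Let $A$ contain each $k\in\Lambda$ independently with probability $\eta$. Then*
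$$\mathbb E\,(I+cG_A)^{-1}\preceq\big(I+\tfrac{c\eta}{4}G_\Lambda\big)^{-1}.$$

*Proof.* Write $\Gamma_A=(I+cG_A)^{-1}$ and $L=I+\frac{c\eta}4G_\Lambda$. For $k\notin A$, the resolvent identity gives
$$\Gamma_A=\Gamma_{A\cup\{k\}}+c\,\Gamma_A\Pi_k\Gamma_{A\cup\{k\}}.$$
Since $\|\Gamma_A\|\le1$, we get $\|\Pi_k\Gamma_Ag\|\le2\|\Pi_k\Gamma_{A\cup\{k\}}g\|$ for every $g$. This inequality is trivial for $k\in A$. Next,
$$\langle g,\Gamma_Ag\rangle=\|\Gamma_Ag\|^2+c\sum_{k\in\Lambda}1_{\{k\in A\}}\|\Pi_k\Gamma_{A\cup\{k\}}g\|^2 .$$
The set $A\cup\{k\}$ is independent of $1_{\{k\in A\}}$. Hence
$$\mathbb E\langle g,\Gamma_Ag\rangle\ \ge\ \mathbb E\langle\Gamma_Ag,L\Gamma_Ag\rangle\ \ge\ 2\,\mathbb E\langle g,\Gamma_Ag\rangle-\langle g,L^{-1}g\rangle .$$
The last step expands $\|L^{1/2}\Gamma_Ag-L^{-1/2}g\|^2\ge0$. Rearranging proves the claim. ∎

*Proof of Theorem 1.* Replace $\Lambda$ by $\Lambda\cap\mathcal H_0$. Write $G=G_\Lambda$ and $N=\sum_{k\in\Lambda}(I-\sigma_k)/2$. The operator $N$ is a sum of commuting orthogonal projections. For $A$ as in Lemma 2,
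$$\mathbb E\prod_{k\in A}\sigma_k=(1-2\eta)^N.$$
By (R2) and Lemma 2, every $g\in H$ satisfies
$$\langle g,(1-2\eta)^Ng\rangle=\mathbb E\langle g,K_Ag\rangle\le\big\langle g,(I+\tfrac{c\eta}4G)^{-1}g\big\rangle.\tag{3}$$
Take $g=Gm$. The quantity to bound is $\mathcal E=\langle m,Gm\rangle=\langle\varphi,g\rangle$.

First suppose that $\varphi$ is fixed by all swaps except at most one. Then it lies in the sum of the eigenspaces of $N$ with eigenvalues $0$ and $1$. Cauchy–Schwarz and (3) with $\eta=1/4$ give
$$\mathcal E^2\le\langle\varphi,2^N\varphi\rangle\langle g,2^{-N}g\rangle\le2\|\varphi\|^2\,\big\langle Gm,(I+\tfrac c{16}G)^{-1}Gm\big\rangle\le\frac{32}c\|\varphi\|^2\,\mathcal E .$$

For general $\varphi$, we use
$$(I+N)^{-1}=2\int_0^{1/2}(1-2\eta)^N\,d\eta,\qquad 2\int_0^{1/2}\frac{u^2\,d\eta}{1+c\eta u/4}=\frac{8u}c\log\Big(1+\frac{cu}8\Big).$$
Since $0\preceq G\preceq pI$, integrating (3) gives $\langle g,(I+N)^{-1}g\rangle\le\frac8c\log(ep)\,\mathcal E$. Also, $\langle\varphi,N\varphi\rangle=\frac14\sum_{k\in\Lambda}\|\varphi-\sigma_k\varphi\|^2$. Therefore
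$$\mathcal E^2\le\langle\varphi,(I+N)\varphi\rangle\,\langle g,(I+N)^{-1}g\rangle\le\frac8c\,\nu(\varphi)\,\mathcal E .$$
This proves the first claim in both cases. The second follows from (1) by summing over blocks. ∎

### 4.3 Joint behavior under the null

Stability implies weak dependence between centered null statistics. For null $j$, let $\Lambda(j)$ be its block, and set
$$\mathcal E_j(h)=\sum_{k\in\Lambda(j)\cap\mathcal H_0}\|\Pi_kh\|^2.$$

**Lemma 3.** *For an $(r,c)$-regular sampler and any $h_j\in H$,*
$$\Big\|\sum_{j\in\mathcal H_0}\Pi_jh_j\Big\|^2\le2r\sum_{j\in\mathcal H_0}\mathcal E_j(h_j).$$

*Proof.* Fix a block, and let $j,k$ range over its null indices. Draw $\hat{\mathbf X}$ from the auxiliary sampler, with swap operators $\hat\sigma_k$. The operators $\Delta_k=(I-\hat\sigma_k)/2$ are commuting orthogonal projections. By (R1), every $h\in H$ satisfies
$$\mathbb E[\Delta_kh\mid\mathbf X,\mathbf y]=\tfrac12\Pi_kh,\qquad\|\Delta_kh\|^2=\langle h,\Delta_kh\rangle=\tfrac12\|\Pi_kh\|^2.$$
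Jensen's inequality and commutation give
$$\Big\|\sum_j\Pi_jh_j\Big\|^2\le4\sum_{j,k}\langle\Delta_jh_j,\Delta_kh_k\rangle=4\sum_{j,k}\langle\Delta_kh_j,\Delta_jh_k\rangle\le4\sum_{j,k}\|\Delta_kh_j\|^2=2\sum_j\mathcal E_j(h_j).$$
Cauchy–Schwarz over the blocks completes the proof. ∎

### 4.4 Post hoc FDP control via calibration

Compute all the $T_j$ from the same $D$ draws, as usual. Let $S_t=\{j:T_j\ge t\}$ and $V(t)=|S_t\cap\mathcal H_0|$.

**Calibration.** Independently for $b=1,\dots,B$:

1. Choose $J_b$ uniformly in $[p]$.
2. Redraw column $J_b$ of the original $\mathbf X$ given the other columns, keeping $\mathbf y$.
3. Run the aggregated procedure on these data with $D$ new Knockoff draws. Record the statistic $T_b^*$ of variable $J_b$.

The estimated number of false discoveries is
$$\widehat V(t)=\frac pB\sum_{b=1}^B1_{\{T_b^*\ge t\}}=\widehat V_0(t)+\widehat V_1(t),$$
where $\widehat V_0$ collects the terms with $J_b\in\mathcal H_0$ and $\widehat V_1\ge0$ collects the others.

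**Theorem 2 (Averaged scores).** *Let the sampler be $(r,c)$-regular, and let the scores have size $v$. Let $\alpha,\delta\in(0,1)$ and $D\ge8\delta^{-2}\log(4(p+B)/\alpha)$. Set*
$$\varepsilon=\frac4\delta\sqrt{\frac{2v}{\alpha}\Big(\frac{64r}c+\frac pB\Big)} .$$
*For every $n$ and every response, with probability at least $1-\alpha$,*
$$V(t)\le\widehat V_0(t-\delta)+\varepsilon\quad\text{and}\quad\widehat V_0(t)\le V(t-\delta)+\varepsilon\qquad\text{for all }t\ge\delta .$$

*Proof.* Put $\tau=\delta/4$, and define the ramps $h_l(u)=1\wedge(u/\tau-l+1)_+$ for integers $l\ge1$. They are non-decreasing, and $\sum_lh_l(u)=u/\tau$ for $u\ge0$. Hence, for $u,u'\ge0$,
$$\sum_l\big(h_l(u)-h_l(u')\big)^2\le(u-u')^2/\tau^2.\tag{4}$$
Let $m_b^*$ be $m_{J_b}$ evaluated on the $b$-th redrawn data set, and let
$$Y_l=\sum_{j\in\mathcal H_0}h_l(m_j)-\frac pB\sum_b1_{\{J_b\in\mathcal H_0\}}h_l(m_b^*).$$
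Given the data, $Y_l$ has mean $\sum_{j\in\mathcal H_0}\Pi_jh_l(m_j)$. By Lemma 3, (1), (4) and Theorem 1,
$$\sum_l\Big\|\sum_{j\in\mathcal H_0}\Pi_jh_l(m_j)\Big\|^2\le\frac{2r}{\tau^2}\sum_{j\in\mathcal H_0}\mathcal E_j(m_j)\le\frac{64rv}{c\tau^2}.$$

The reruns are conditionally independent, and redrawing a null column preserves the law of the data. The expected conditional variance of $Y_l$ is thus at most $\frac pB\sum_{j\in\mathcal H_0}\|h_l(m_j)\|^2$. We sum this over $l$, using (4) with $u'=0$ and $\|m_j\|^2\le\nu(\varphi_j)$. Altogether,
$$\mathbb E\sum_lY_l^2\le\Big(\frac{64r}c+\frac pB\Big)\frac v{\tau^2}=\frac{\alpha\varepsilon^2}2 .$$
So $\max_l|Y_l|\le\varepsilon$ with probability at least $1-\alpha/2$.

By Hoeffding's inequality, all $|T_j-m_j|$ and $|T_b^*-m_b^*|$ are at most $\tau$, except with probability at most $2(p+B)e^{-2D\tau^2}\le\alpha/2$. Given $t\ge\delta$, take $l=\lfloor t/\tau\rfloor-1$. Whenever $|T-m|\le\tau$,
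$$1_{\{T\ge t\}}\le h_l(m)\le1_{\{T\ge t-\delta\}}.$$
Applying this to both sums in $Y_l$ gives the two inequalities. ∎

The first inequality controls the Joint Error Rate of the sets $S_t$. Following [3], define the observable bound
$$\overline V(S)=\inf_{t\ge\delta}\Big\{|S\setminus S_t|+\widehat V(t-\delta)+\varepsilon\Big\}.$$

**Corollary 1 (Validity and tightness).** *In the setting of Theorem 2, with probability at least $1-\alpha$, we have $|S\cap\mathcal H_0|\le\overline V(S)$ for all $S\subset[p]$, and*
$$V(t)\le\overline V(S_t)\le V(t-2\delta)+\widehat V_1(t-\delta)+2\varepsilon\qquad\text{for all }t\ge2\delta.\tag{5}$$
*In particular, the largest level set $\hat S$ with $\overline V(\hat S)\le q|\hat S|$, taken to be empty if there is none, satisfies $\mathbb P(\mathrm{FDP}(\hat S)>q)\le\alpha$.*

*Proof.* For validity, use $|S\cap\mathcal H_0|\le|S\setminus S_t|+V(t)$ and $\widehat V_0\le\widehat V$. For the upper bound in (5), apply the second inequality of Theorem 2 at $t-\delta$. ∎

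The coefficient of $V$ on both sides of (5) is one. The bound exceeds the truth by at most three additive terms.

- **The error $2\varepsilon$.** Suppose that $r/c$ is bounded and that about $k_0$ variables are selected. If $v=o(k_0^2)$ and $B\gg pv/k_0^2$, we can let $\delta\to0$ with $\varepsilon=o(k_0)$. For selection frequencies with $B=p$, it suffices that $k_0\gg\log p$. When $v$ and $k_0$ are of order $p$, any $B\to\infty$ suffices.
- **The nulls in a window of width $2\delta$ below $t$.** They are negligible unless null statistics accumulate at the threshold.
- **The term $\widehat V_1$.** It counts signals that are selected *after being redrawn*, and hence made null. If they are then no more likely to be selected than an average null, $\mathbb E\widehat V_1\le\frac{p-p_0}{p_0}\mathbb EV$. This is the usual cost of replacing $p_0$ by $p$.

### 4.5 FDP control for any aggregation scheme

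We now allow an arbitrary function $f:\mathbb R^D\to\mathbb R$ and any $D\ge1$, as in [2]. This includes the harmonic mean, whose heavy-tailed scores are poorly suited to Theorem 2. We make two changes to the procedure.

First, $\pi_j$ is rounded up to a value $\check\pi_j$ in $\{z/p:z\in\mathcal Z\}\cup\{1\}$, for a fixed nonempty grid $\mathcal Z\subset[p-1]$. Let $k_0=\max\mathcal Z$ and $w=\sum_{z\in\mathcal Z}\sqrt z$. For $\theta\in(0,1)$, the grid of positive integers $\lfloor k_0\theta^i\rfloor$, $i\ge0$, has $w\le\sqrt{k_0}/(1-\sqrt\theta)$. It changes values below $k_0/p$ by a factor of at most $1/\theta$.

Second, each $\bar\pi_j=f(\check\pi_j^1,\dots,\check\pi_j^D)$ is computed from its own $D$ draws. We define $V$, $\widehat V$ and $\widehat V_0$ as before, with the selection rule $\bar\pi_j\le t$.

**Theorem 3 (Any aggregation scheme).** *Let the sampler be $(r,c)$-regular. For every $n$, every response, every Knockoff statistic, every $f$ and every $t<f(1,\dots,1)$,*
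$$\mathbb E\big(V(t)-\widehat V_0(t)\big)^2\le\zeta^2:=\frac{128r}c\,D^2w^2\log(ep)+\Big(1+\frac pB\Big)Dk_0 .$$
*For fixed thresholds $t_1,\dots,t_{k_{\max}}<f(1,\dots,1)$, with probability at least $1-\alpha$, every $S\subset[p]$ therefore satisfies*
$$|S\cap\mathcal H_0|\le\min_i\Big\{|\{j\in S:\bar\pi_j>t_i\}|+\widehat V(t_i)\Big\}+\zeta\sqrt{k_{\max}/\alpha}.$$

*Proof.* Let $h_j=\mathbb P(\bar\pi_j\le t\mid\mathbf X,\mathbf y)$. For $z\in\mathcal Z$, let $m_j^z=\mathbb P(W_j>0,\,Z_j<z\mid\mathbf X,\mathbf y)$. This is the conditional distribution function of $\check\pi_j$ at $z/p$.

Consider two laws on the grid. By summation by parts, their integrals of a $[0,1]$-valued function differ by at most the $\ell^1$ distance between their distribution functions. Changing the law of the $D$ arguments of $f$ one at a time gives
$$|h_j(\mathbf X,\mathbf y)-h_j(\mathbf X',\mathbf y)|\le D\sum_{z\in\mathcal Z}|m_j^z(\mathbf X,\mathbf y)-m_j^z(\mathbf X',\mathbf y)|.$$
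By (1), Minkowski's inequality, Theorem 1 and Lemma 1,
$$\Big(\sum_{j\in\mathcal H_0}\mathcal E_j(h_j)\Big)^{1/2}\le D\sum_{z\in\mathcal Z}\Big(\sum_{j\in\mathcal H_0}\mathcal E_j(m_j^z)\Big)^{1/2}\le Dw\sqrt{64\log(ep)/c}.$$
The conditional mean of $V(t)-\widehat V_0(t)$ given the data is $\sum_{j\in\mathcal H_0}\Pi_jh_j$. Lemma 3 bounds its second moment by the first term of $\zeta^2$.

Given the data, all summands of $V(t)$ and $\widehat V_0(t)$ are independent. The expected conditional variance is therefore at most $(1+p/B)\,\mathbb EV(t)$. A selected variable has $\check\pi_j^d<1$ for some $d$, so Lemma 1 gives $\mathbb EV(t)\le Dk_0$. This proves the first claim. The second follows from Chebyshev's inequality, a union bound, and the argument of Corollary 1. ∎

With a geometric grid, $B\ge p$, and $D$, $\theta$, $r/c$ fixed, the error is $\zeta=O(\sqrt{k_0\log p})$. Up to the logarithm, this is the fluctuation of a Poisson count with mean $k_0$.

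## 5 Examples

### 5.1 Power beyond any single run

Let $\ell\to\infty$ through even integers, and put $n=p=\ell^4$ and $\mu=\ell^{1/4}$. The variables form independent centered Gaussian groups of size $\ell$, each with precision matrix $(\mathbf I+\mathbf 1\mathbf 1^\top)/2$. Let $\mathbf y\mid\mathbf X\sim\mathcal N(\mathbf X\boldsymbol\beta,\mathbf I)$, where $\beta_j=\mu/\sqrt n$ on half of the groups and $\beta_j=0$ elsewhere. The True Positive Proportion (TPP) is the fraction of non-null variables selected.

**Theorem 4.** *Fix $\alpha,q\in(0,1)$ in this model.*

1. *For every sampler and every Knockoff statistic, the Knockoff filter at level $q$ has $\mathrm{TPP}\to0$ in probability.*
2. *Take the sampler (2) with $\mathbf S=\mathbf I/\ell$, the statistic $W_j=(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf y$, and $\varphi_j=1_{\{W_j>0\}}$. Let $v=B=p$ and $\delta=\mu/(20\sqrt{2\ell-1})$. Then the set $\hat S$ of Corollary 1 has $\mathrm{TPP}\to1$ in probability.*

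Part 1 is a Model-X version of the whiteout phenomenon of [10]. Part 2 shows that aggregation can recover the lost information while keeping FDP control.

### 5.2 Regularity cannot be dropped

Take $n=1$, independent standard Gaussian variables, and an independent response. Let $\tilde x_k=\operatorname{sign}(x_k)|\xi_k|$, where the $\xi_k$ are independent standard Gaussians. This is a valid sampler. Set
$$W_j=(|x_j|-|\tilde x_j|)\,1\Big\{\prod_k(x_k+\tilde x_k)>0\Big\},\qquad\varphi_j=1_{\{W_j>0\}}.$$
Then $m_j=(2\Phi(|x_j|)-1)\,1\{\prod_kx_k>0\}$, where $\Phi$ is the standard normal distribution function.

Fix $t\in(0,1)$. The number of $j$ with $m_j\ge t$ is either $0$ or $(1-t+o_P(1))p$, each with probability $1/2$. Its resampling estimate, in the limit $B,D\to\infty$, always equals $(1-t)p/2$. The estimate is unbiased, yet its error is of order $p$. Thus the Knockoff axioms alone do not imply Theorem 2, and conditional resampling does not estimate the FDP of a general statistic.

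## 6 Discussion

A single Knockoff run is calibrated by symmetry. We have shown that aggregated runs can be calibrated by stability, which aggregation itself supplies when the sampler is regular. This gives calibration after aggregation, the aim of [2], while leaving the statistic and the response unrestricted.

The results have three limitations. First, the explicit constants are large, so the finite-sample bounds are informative only for long lists of discoveries. We report no numerical experiments. Second, calibration has a cost: Theorem 2 uses $(B+1)D$ fits and Theorem 3 uses $(B+p)D$, although all can run in parallel. Third, the law of the variables must be known. Sharper constants and robustness to an estimated law remain open.

## A Proofs

### A.1 Proof of Lemma 1

Condition on $|\mathbf W|$ and the non-null signs, and reveal the signs in order. Let $M_z$ count the nulls with $W_j>0$ and $Z_j=z$. It is at most the number of consecutive positive null signs after the $z$-th negative sign, or from the start if $z=0$. Hence $\mathbb EM_z\le1$, and
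$$\sum_{j\in\mathcal H_0}\|\varphi_j\|^2\le\Psi:=\sum_z\psi(z)^2.$$

Let $j$ be null. Since $\varphi_j\cdot\sigma_j\varphi_j=0$, we have $\|\varphi_j-\sigma_j\varphi_j\|^2=2\|\varphi_j\|^2$. For null $k\ne j$, symmetry gives
$$\|\varphi_j-\sigma_k\varphi_j\|^2=2\,\mathbb E\big[1_{\{W_k<0\}}(\varphi_j-\sigma_k\varphi_j)^2\big].$$
Only the $Z_j$ negative statistics preceding $j$ can contribute, and flipping one lowers $Z_j$ by one. The sum over distinct nulls $j,k$ is therefore at most
$$2\sum_{z=1}^{p-1}z\big(\psi(z-1)-\psi(z)\big)^2\le2\sum_{z=1}^{p-1}z\big(\psi(z-1)^2-\psi(z)^2\big)\le2\Psi .$$
Thus $\sum_{j\in\mathcal H_0}\nu(\varphi_j)\le\log(ep)\big(\Psi+\frac14(2\Psi+2\Psi)\big)=2\log(ep)\Psi$. ∎

### A.2 Proof of Proposition 1

**Partition.** We use [13, Corollary 1.5]. It states that if $\sum_i\mathbf u_i\mathbf u_i^\top=\mathbf I$ and $|\mathbf u_i|^2\le\epsilon$ for all $i$, then for any $r\ge1$ the indices can be partitioned into $r$ sets, on each of which
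$$\Big\|\sum_i\mathbf u_i\mathbf u_i^\top\Big\|\le(r^{-1/2}+\epsilon^{1/2})^2.$$
The same holds when the total sum is $\preceq\mathbf I$, by adding short vectors to complete it.

Apply this to the columns of $(\mathbf R/\lambda)^{1/2}$, with $\epsilon=1/\lambda$. Each block satisfies
$$\|\mathbf R_{\Lambda\Lambda}\|\le\big(1+\sqrt{\lambda/r}\big)^2\le(1+\gamma/9)^2\le1+\gamma/4.\tag{6}$$

**Condition (R1).** Put $\hat s_k=1/\Omega_{kk}$ on $\Lambda$ and $\hat s_k=0$ elsewhere. By (6), $\|\hat{\mathbf S}^{1/2}\boldsymbol\Omega\hat{\mathbf S}^{1/2}\|\le2$, so $\hat{\mathbf S}\preceq2\boldsymbol\Sigma$. For the corresponding sampler (2) and $k\in\Lambda$,
$$\hat x_k\mid\mathbf x\sim\mathcal N\big(x_k-(\boldsymbol\Omega\mathbf x)_k/\Omega_{kk},\,1/\Omega_{kk}\big).$$
This is the law of $x_k$ given $\mathbf x_{-k}$.

**Condition (R2).** Let $A\subset\Lambda\cap\mathcal H_0$ be nonempty. For bounded $F$ and each $k\in A$, the function $\mathbb E[F(\mathbf y)\mid\mathbf X]$ agrees almost everywhere with a function of $\mathbf X_{-k}$. The law of $\mathbf X$ is equivalent to a product measure, so this function also agrees almost everywhere with a function of $\mathbf X_{-A}$. Hence $\mathbf X_A\perp\mathbf y\mid\mathbf X_{-A}$.

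The operators $K_A$ and $G_A$ act only on $\mathbf X_A$, so we may work conditionally on $(\mathbf X_{-A},\mathbf y)$. In each row, set
$$\mathbf z=\boldsymbol\Omega_{AA}^{1/2}\big(\mathbf x_A-\mathbb E[\mathbf x_A\mid\mathbf x_{-A}]\big),$$
and apply the same affine map to $\tilde{\mathbf x}_A$ to obtain $\tilde{\mathbf z}$. The rows $\mathbf z_1,\dots,\mathbf z_n$ are independent standard Gaussian vectors. Since $(\boldsymbol\Omega\mathbf x)_A=\boldsymbol\Omega_{AA}^{1/2}\mathbf z$, formula (2) gives
$$\tilde{\mathbf z}\mid\mathbf z\sim\mathcal N\big((\mathbf I-\mathbf Q)\mathbf z,\ \mathbf I-(\mathbf I-\mathbf Q)^2\big),\qquad\mathbf Q=\boldsymbol\Omega_{AA}^{1/2}\mathbf S_{AA}\boldsymbol\Omega_{AA}^{1/2}=\sum_{k\in A}s_k\Omega_{kk}\,\mathbf u_k\mathbf u_k^\top .$$
Here $\mathbf u_k=\boldsymbol\Omega_{AA}^{1/2}\mathbf e_k/\sqrt{\Omega_{kk}}$ is a unit vector. Redrawing column $k$ means redrawing the $n$ coordinates $\mathbf u_k^\top\mathbf z_i$ while keeping the orthogonal components.

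The eigenvalues $\theta_l$ of $\mathbf Q$ are those of $\mathbf S_{AA}^{1/2}\boldsymbol\Omega_{AA}\mathbf S_{AA}^{1/2}$. By (6),
$$0\le\theta_l\le(2-\gamma)(1+\gamma/4)\le2-\gamma/2,\qquad\text{so}\qquad|1-\theta_l|\le1-\gamma\theta_l/4 .$$
Use the Hermite basis in the eigen-coordinates of $\mathbf Q$, with degree $d_{il}$ in coordinate $l$ of row $i$. By Mehler's formula, $K_A$ is diagonal in this basis, with eigenvalues
$$\prod_{i,l}(1-\theta_l)^{d_{il}}\le\exp\Big(-\frac\gamma4\sum_{i,l}\theta_ld_{il}\Big)\le\Big(1+\frac\gamma4\sum_{i,l}\theta_ld_{il}\Big)^{-1}.$$
Let $M$ be the diagonal operator with eigenvalues $\sum_{i,l}\theta_ld_{il}$. For a polynomial $g$, the Gaussian Poincaré inequality gives
$$\langle g,Mg\rangle=\mathbb E\sum_i(\nabla_{\mathbf z_i}g)^\top\mathbf Q\,\nabla_{\mathbf z_i}g\ \ge\ a\sum_{k\in A}\mathbb E\sum_i(\mathbf u_k^\top\nabla_{\mathbf z_i}g)^2\ \ge\ a\langle g,G_Ag\rangle .$$
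The polynomials of degree at most $d$ form a finite-dimensional space preserved by $K_A$, $M$ and $G_A$. Inversion reverses the order of positive definite matrices, so on this space
$$K_A\preceq(I+\tfrac\gamma4M)^{-1}\preceq(I+\tfrac{a\gamma}4G_A)^{-1}.$$
Polynomials are dense and the two outer operators are bounded. This proves (R2).

**Equicorrelated Knockoffs.** Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\boldsymbol\Sigma$. Since $\Omega_{kk}\ge1$, we have $\lambda\le\kappa$ and $s_k\Omega_{kk}\ge1/\kappa$. Bounding $1/u$ by its chord on $[\lambda_-,\lambda_+]$ gives
$$\Omega_{kk}\le\frac{\lambda_-+\lambda_+-1}{\lambda_-\lambda_+}.$$
If $\lambda_-\le2/3$, it follows that $s_k\Omega_{kk}\le2-2/(3\kappa)$. Otherwise $s_k\Omega_{kk}\le1/\lambda_-\le3/2$. We may therefore take $a=1/\kappa$ and $\gamma=1/(2\kappa)$. ∎

### A.3 Proof of Proposition 2

For (R1), redraw the coordinates in $\Lambda$ independently given $\mathbf x_{-\Lambda}$, and keep the others.

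For (R2), let $A\subset\Lambda\cap\mathcal H_0$. Given $\mathbf X_{-A}$, the columns in $A$ are independent. As in Section A.2, this implies $\mathbf X_A\perp\mathbf y\mid\mathbf X_{-A}$. Conditionally on $(\mathbf X_{-A},\mathbf y)$, the operator $K_A$ is then a tensor product over rows and over $k\in A$. Each factor is self-adjoint, fixes the constants, and has norm at most $\rho$ on centered functions.

The projections $\Pi_k$, $k\in A$, commute with each other and with $K_A$. The eigenspace $G_A=d$ is spanned by tensors with at least $d$ centered factors. On it, $K_A$ has norm at most $\rho^d\le(1+(1-\rho)d)^{-1}$. ∎

### A.4 Proof of Theorem 4

The sum of the variables in a group has variance $2\ell/(\ell+1)\le2$.

**Part 1.** By swap symmetry, the differences $x_j-\tilde x_j$ are centered and uncorrelated. Summing over one group,
$$\sum_j\mathbb E(x_j-\tilde x_j)^2=\mathbb E\Big(\sum_jx_j-\sum_j\tilde x_j\Big)^2\le8 .$$
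Let $P$ be the law of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$, and let $P_A$ be its image under swapping $A\subset[p]$. Both give the same law to $(\mathbf X,\tilde{\mathbf X})$. Under $P_A$, the conditional mean of $\mathbf y$ is $\mathbf X^A\boldsymbol\beta$. Hence
$$\mathrm{KL}(P\|P_A)=\tfrac12\,\mathbb E|(\mathbf X-\mathbf X^A)\boldsymbol\beta|^2\le2\mu^2p/\ell=o(p).$$
By convexity, the same bound holds for the uniform mixture $\bar P$ of the $P_A$. Under $\bar P$, the signs of all nonzero $W_j$ are independent and fair given $|\mathbf W|$.

Fix $\theta>0$. Let $E$ be the event that $|\{j:W_j\ge u\}|-|\{j:W_j\le-u\}|\ge\theta p$ for some $u>0$. Hoeffding's maximal inequality gives $\bar P(E)\le e^{-\theta^2p/2}$. By data processing,
$$P(E)\le\frac{\mathrm{KL}(P\|\bar P)+\log2}{\theta^2p/2}\to0 .$$
The Knockoff filter selects either nothing or a set $S=\{j:W_j\ge u\}$ with $|\{j:W_j\le-u\}|\le q|S|$. Outside $E$, we thus have $(1-q)|S|<\theta p$. So $|S|=o_P(p)$, while there are $p/2$ signals.

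**Part 2.** Here $\Omega_{kk}=1$ and $\lambda=(\ell+1)/2$, so $\mathbf S\preceq2\boldsymbol\Sigma$. Proposition 1 with $a=1/\ell$ and $\gamma=1$ gives $r/c=O(\ell^2)$. Since $\delta$ is of order $\ell^{-1/4}$, we get $\varepsilon=O(\ell^{13/4})=o(p)$. By (2),
$$m_j=\Phi\Big(\frac{U_j}{\sqrt{2\ell-1}}\Big),\qquad U_j=\frac{(\mathbf X\boldsymbol\Omega)_j^\top\mathbf y}{|\mathbf y|}.$$
The condition on $D$ ensures that $T_j-m_j$ and $T_b^*-m_b^*$ are $o_P(\delta)$.

The variance of $y$ is $\omega^2=1+\mu^2/(\ell+1)\to1$, and $\operatorname{Cov}((\boldsymbol\Omega\mathbf x)_j,y)=\beta_j$. Therefore
$$U_j\mid\mathbf y\sim\mathcal N\big(\beta_j|\mathbf y|/\omega^2,\ 1-\beta_j^2/\omega^2\big).$$
For a signal, $U_j/\mu\to1$ in probability. Since $\mu/\sqrt\ell\to0$, it follows that $(T_j-\frac12)/\delta\to20/\sqrt{2\pi}>7$ in probability. After column $j$ is redrawn, $U_j$ is standard Gaussian whether or not $j$ is null. Hence $(T_b^*-\frac12)/\delta\to0$ in probability.

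Take $t=\frac12+4\delta$. All signals have the same marginal law of $T_j$. By Markov's inequality, $S_t$ misses $o_P(p)$ signals and $\widehat V(t-\delta)=o_P(p)$. Thus $\overline V(S_t)=o_P(p)$, and $\hat S\supset S_t$ with probability tending to one. ∎
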